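# Exponential rates of kernel density estimators for reverse regular samples: a comparison theorem for non-monotone functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study reverse regular random variables: each has negative likelihood ratio dependence on every set of the others, and their conditional orthant probabilities are monotone. We prove that a centered sum of arbitrary Banach space valued functions of such variables is dominated, for all even convex functions, by a universal multiple of the same sum for independent copies. No stationarity or covariance condition is needed. For identically distributed observations, the kernel density estimator therefore has the exponential rates of the independent case. The exponent is of order $nh_n$, uniformly on the line, for a bounded density and a right continuous kernel of bounded variation. It is of order $n$ in $L^1$ for every density, when $h_n\to0$ and $nh_n\to\infty$. The class contains nonsingular Gaussian vectors with nonpositive correlations and log-concave variables conditioned on their sum. The comparison theorem is false under negative association, even when negative regression is added.

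*AMS Subject Classification:* 62G07; 60E15; 62G20

*Keywords:* Comparison theorem; Exponential rates; Kernel estimation; Likelihood ratio dependence; Negative association.

## 1. Introduction

For independent observations with a bounded density, the kernel estimator misses its mean by a small $\varepsilon$ with probability at most $2\exp(-cnh_n\varepsilon^2)$. One would like negative dependence to do no harm. The usual hypothesis, negative association (Joag-Dev and Proschan [17]), controls only monotone functions, and a kernel is not monotone.

Jabbari Nooghabi [16], following the work of Henriques and Oliveira [14] on positive association, splits the kernel into two monotone parts and the sample into blocks of length $p_n$. The resulting exponent is of order $nh_n^2\varepsilon^2/p_n$. It requires stationarity and a condition that ties the covariances to the bandwidth. One factor $h_n$ is lost in the splitting itself, since the monotone parts have variance of order one.

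The question behind this is when a negatively dependent sample is as good as an independent one for *all* sums $\sum g_i(X_i)$. Hoeffding [15] proved such a comparison for sampling without replacement, and his argument allows vector values. Shao [22] proved one for all negatively associated variables, but only for real sums of monotone functions. For Gaussian vectors, Chen, Dafnis and Paouris [6] control the Laplace transform of real sums of arbitrary functions. None of these results covers a norm of a kernel estimator under a general condition of negative dependence.

Lehmann [19] distinguished quadrant, regression and likelihood ratio dependence. We show that the comparison holds under a multivariate form of the third notion, which we call reverse regularity, and fails under the second. If $X$ is reverse regular and $X_1^*,\dots,X_n^*$ are independent with the same marginals, then

$$E\,\Phi\Big(\sum_{i=1}^n g_i(X_i)\Big)\le E\,\Phi\Big(C\sum_{i=1}^n g_i(X_i^*)\Big).$$

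Here the $g_i$ are arbitrary centered functions with values in a separable Banach space, $\Phi\ge0$ is even, continuous and convex, and $C$ is universal. The inequality also holds for the reverse rule distributions of Block, Savits and Shaked [4]. To our knowledge it is new for both classes.

Talagrand's decomposition theorem [23] and the theorem of Park and Pham [21] reduce the proof to two estimates. The first is a Bernstein inequality for non-monotone functions. The second would be immediate if the joint densities were bounded by products of marginals. They are not, as a nearly antithetic Gaussian pair shows. Our substitute is the inequality

$$p(x)\,P(X\le x)\le e^{n}\prod_{i=1}^n p_i(x_i).$$

It shows that the observations lying above an independent replica of the sample do obey a product bound, and so do those lying below it.

Section 2 contains the definitions and the quoted results. The two estimates are proved in Section 3. The comparison theorem and the exponential rates are in Section 4. Section 5 gives examples, including the two covariance structures of [16], and the counterexample.

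## 2. Definitions, assumptions and some lemmas

Throughout, $X_1^*,\dots,X_n^*$ are independent and $X_i^*$ has the law of $X_i$. The signs $\sigma_1,\dots,\sigma_n$ are symmetric, independent of each other and of all other variables. Inequalities between vectors are coordinatewise. A simple function is a Borel function with finitely many values.

**Definition 2.1:** For a probability density $K$ and a bandwidth $h=h_n>0$, the kernel estimator is

$$\hat f_n(x)=\frac1{nh}\sum_{j=1}^nK\Big(\frac{x-X_j}{h}\Big).$$

We write $\hat f_n^*$ for the estimator built from the $X_j^*$.

**Definition 2.2:** A vector $X$ is negatively associated (NA) if $Cov(F(X_S),G(X_{S'}))\le0$ for disjoint $S,S'$ and bounded nondecreasing $F,G$. It is negatively regression dependent (NRD) if, for such $S,S'$ and $G$, the function $E(G(X_{S'})\mid X_S=x)$ is nonincreasing in $x$.

**Definition 2.3:** Let $X=(X_1,\dots,X_n)$ have a density $p$ with respect to a product of $\sigma$-finite measures on $\mathbb R$. Let $p_S$ be the density of $X_S$ obtained by integration, assumed finite, with $p_\emptyset=1$. These densities define the conditional law given $X_S=x$ whenever $p_S(x)>0$.

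We call $X$ *reverse regular* (RR) if, for every $k$, every nonempty $S\not\ni k$, all $y\le x$ in $\mathbb R^S$ and all $a<b$,

$$p_{S\cup k}(y,a)\,p_{S\cup k}(x,b)\le p_{S\cup k}(y,b)\,p_{S\cup k}(x,a),\tag{2.1}$$

and, when $p_k(a)p_k(b)>0$,

$$\begin{aligned}P(X_S\le x\mid X_k=a)&\le P(X_S\le x\mid X_k=b),\\ P(X_S\ge x\mid X_k=a)&\ge P(X_S\ge x\mid X_k=b).\end{aligned}\tag{2.2}$$

**Remark 1.** Condition (2.1) says that $X_k$ decreases in the likelihood ratio order as $X_S$ increases. For smooth positive densities it means that $\partial_i\partial_j\log p_S\le0$ for all $S$ and $i\ne j$, which is the reverse rule property of Karlin and Rinott [18] for every marginal. Condition (2.2) is a weak form of NRD. The class RR is closed under $X\mapsto-X$ and under joining independent vectors.

For the estimator we use the following assumptions.

**A1.** $X_j=\psi_j(V_j)$, where $(V_1,\dots,V_n)$ is RR and the $\psi_j$ are Borel functions. The $X_j$ have a common density $f$.

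**A2.** $f\le M_0<\infty$, and $K$ is right continuous and of bounded variation.

We now quote three results, with a common universal constant $L$. For a pseudometric $d$ on a finite set $T$, put

$$\gamma_\alpha(T,d)=\inf\max_{t\in T}\sum_{k\ge0}2^{k/\alpha}\operatorname{diam}A_k(t).$$

The infimum runs over increasing sequences of partitions with one cell at level $0$ and at most $2^{2^k}$ cells at level $k$, and $A_k(t)$ is the cell containing $t$. The first result rests on work of Bednorz and Latała [2] and Bednorz and Martynek [3].

**Lemma 2.1.** (Talagrand [23], Theorem 11.1.1 and Section 11.10). Let $T$ be finite, let $g_{i,t}$ be simple real functions, and let $\Sigma=E\max_t|\sum_i\sigma_ig_{i,t}(X_i^*)|$. Then $g_{i,t}=u_{i,t}+w_{i,t}$ with simple functions such that

$$\gamma_2(T,d_2)+\gamma_1(T,d_\infty)\le L\Sigma,\qquad E\max_t\sum_i|w_{i,t}(X_i^*)|\le L\Sigma,$$

where $d_2(s,t)^2=\sum_iE(u_{i,s}-u_{i,t})^2(X_i^*)$ and $d_\infty(s,t)=\max_i\|u_{i,s}-u_{i,t}\|_\infty$.

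The theorem is stated in [23] for independent random functions $Z_i$ on $T$. Take $Z_i(t)=g_{i,t}(X_i^*)$ and replace the two parts of $Z_i$ by their conditional expectations given $Z_i$. By Jensen's inequality the bounds are preserved.

**Lemma 2.2.** (Talagrand [23], Section 4.5). Let $(Z_t)_{t\in T}$ be centered and let $d_2,d_\infty$ be pseudometrics on the finite set $T$. Suppose that for all $s,t$ and $r>0$,

$$P(|Z_s-Z_t|\ge r)\le2\exp\Big(-\frac18\min\Big\{\frac{r^2}{d_2(s,t)^2},\frac r{d_\infty(s,t)}\Big\}\Big).$$

Then $E\max_tZ_t\le L\,(\gamma_2(T,d_2)+\gamma_1(T,d_\infty))$.

**Lemma 2.3.** (Park and Pham [21], Theorem 1.2). Let $\Omega$ be finite and $0<q<1$. Let $\Omega_q$ contain each point of $\Omega$ independently with probability $q$. For $D\subseteq\Omega$, let $Z(D)$ be a maximum of finitely many sums $\sum_{\omega\in D}\lambda_\omega$ with nonnegative weights, and suppose that $M=EZ(\Omega_q)>0$. Then there is a family $\mathcal G$ of subsets of $\Omega$, with $\sum_{V\in\mathcal G}q^{|V|}\le1/2$, such that every $D$ with $Z(D)\ge LM$ contains a member of $\mathcal G$.

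**Lemma 2.4.** In the setting of Lemma 2.3, let $D$ be a random set with $P(V\subseteq D)\le q^{|V|}$ for every $V$. Then $EZ(D)\le LM$.

**Proof.** Place independent copies $D_1,\dots,D_m$ of $D$ in disjoint copies of $\Omega$. Their union satisfies the same hypothesis, and $\sum_lZ(D_l)$ is again a maximum of sums with nonnegative weights. Lemma 2.3 and the union bound give $P(\sum_lZ(D_l)\ge LmM)\le1/2$. Let $m\to\infty$ and use the law of large numbers. □

The next lemma holds for arbitrary events. It combines an averaging argument of Garbe and Vondrák [11] with an induction in the manner of Gurvits [13].

**Lemma 2.5.** Events $A_1,\dots,A_m$ with $P(\bigcap A_i^c)>0$ can be renumbered so that

$$\prod_{k=1}^mP(A_k\mid A_1^c\cap\dots\cap A_{k-1}^c)\le e^m\prod_{k=1}^mP(A_k).$$

**Proof.** We use induction on $m$. The claim is trivial if $m=1$ or if some $A_i$ is null. Otherwise put $N=\sum_i1_{A_i}/P(A_i)$. Since

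$$\sum_jCov(1_{A_j},N)/P(A_j)=Var\,N\ge0,$$

some $j$ has $Cov(1_{A_j},N)\ge0$. For this $j$,

$$\sum_{i\ne j}\frac{P(A_i\mid A_j^c)}{P(A_i)}=E(N\mid A_j^c)\le EN=m.$$

The product of these $m-1$ ratios is therefore at most $(m/(m-1))^{m-1}\le e$. Put $A_j$ first, and apply the induction hypothesis to the other events under $P(\cdot\mid A_j^c)$. □

## 3. Some preliminary results

In this section $X$ is RR. Let $\mathcal P$ be the set of all conditional laws of $X$ given $X_S=x$, where $p_S(x)>0$. It contains the law of $X$.

**Lemma 3.1.** For $\pi\in\mathcal P$ and bounded Borel functions $g_i$,

$$Var_\pi\sum_ig_i(X_i)\le2\sum_iVar_\pi\,g_i(X_i).$$

**Proof.** Let $X,Y$ be independent with law $\pi$. Put

$$\Delta_i=g_i(X_i)-g_i(Y_i),\qquad D_i=|\Delta_i|\operatorname{sign}(X_i-Y_i).$$

Both vanish for the conditioned coordinates. Let $q$ be the density of two other coordinates $(X_i,X_j)$. For bounded antisymmetric $\phi,\chi$,

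$$E\,\phi(X_i,Y_i)\chi(X_j,Y_j)=2\int_{a>a',\,c>c'}\phi(a,a')\chi(c,c')\,[q(a,c)q(a',c')-q(a,c')q(a',c)].$$

The bracket is nonpositive by (2.1). Hence $|E\Delta_i\Delta_j|\le-ED_iD_j$ for $i\ne j$. Since $D_i^2=\Delta_i^2$,

$$E\Big(\sum_i\Delta_i\Big)^2\le\sum_iE\Delta_i^2-\sum_{i\ne j}ED_iD_j=2\sum_iE\Delta_i^2-E\Big(\sum_iD_i\Big)^2.$$

Drop the last term and divide by two. □

The factor 2 is optimal: take even functions of a Gaussian pair whose correlation tends to $-1$.

To reach an exponential bound we follow the variance along an exponential tilt. The differential inequality below is of the trickle-down type used by Chen and Eldan [7] and Anari, Koehler and Vuong [1].

**Lemma 3.2.** Let $g_i$ be Borel functions with $|g_i|\le b$, and let $v=\sum_iEg_i(X_i)^2$. Then for $r>0$,

$$P\Big(\sum_i\big(g_i(X_i)-Eg_i(X_i)\big)\ge r\Big)\le\exp\Big(-\frac{r^2}{4(v+br)}\Big).$$

**Proof.** We may assume $v>0$ and, by scaling, $b=1/2$. Put $u_i=g_i+1/2\in[0,1]$ and $U=\sum u_i(X_i)$. For $\pi\in\mathcal P$, let $E_t$ and $Var_t$ refer to the law proportional to $e^{tU}\pi$. For bounded functions $\phi_i$, put

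$$G=\sum_i\phi_i(X_i),\qquad H=\sum_i\phi_i(X_i)^2,\qquad R(t)=\frac{Var_tG}{E_tH}.$$

Let $\kappa(t)$ be the supremum of $R(t)$ over all $\pi\in\mathcal P$ and all $\phi_i$ with $E_0H>0$. The function $\kappa$ is lower semicontinuous and at most $n$. By Lemma 3.1, $\kappa(0)\le2$.

Conditioning on $X_i$ commutes with tilting and preserves $\mathcal P$. Therefore

$$Var_t(G\mid X_i)\le\kappa(t)E_t(H\mid X_i).\tag{3.1}$$

Put $m_i=E_t(G\mid X_i)-E_tG$. Then

$$\sum_iE_tm_i^2=Cov_t\Big(G,\sum_im_i\Big)\le\Big(Var_tG\cdot\kappa(t)\sum_iE_tm_i^2\Big)^{1/2},$$

so that

$$\sum_iE_tm_i^2\le\kappa(t)Var_tG\le\kappa(t)^2E_tH.\tag{3.2}$$

The variable $\Psi=(G-E_tG)^2-R(t)H$ has $E_t\Psi=0$. Differentiation gives

$$R'(t)E_tH=E_t(U\Psi)=\sum_iE_t\big[u_i(X_i)E_t(\Psi\mid X_i)\big].$$

By (3.1), $E_t(\Psi\mid X_i)\le(\kappa-R)E_t(H\mid X_i)+m_i^2$, and the right side is nonnegative. Using $0\le u_i\le1$ and (3.2), we obtain $R'\le n(\kappa-R)+\kappa^2$. Integrating and taking the supremum,

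$$e^{nt}\kappa(t)\le2+\int_0^te^{ns}\big(n\kappa(s)+\kappa(s)^2\big)\,ds.$$

On $[0,1/2)$ the function $\bar\kappa(t)=2/(1-2t)$ satisfies this relation with equality. As $\kappa\le n$, the function $d(t)=e^{nt}(\kappa-\bar\kappa)^+(t)$ satisfies $d(t)\le3n\int_0^td(s)\,ds$. Gronwall's lemma gives $\kappa\le\bar\kappa$.

Now let $\pi$ be the law of $X$ and $\phi_i=g_i$, so that $U-G$ is constant. For $w(t)=E_tH$,

$$w'(t)=Cov_t(H,G)\le\kappa(t)\Big(E_t\sum_ig_i(X_i)^4\Big)^{1/2}w(t)^{1/2}\le\frac{w(t)}{1-2t}.$$

Hence $w(t)\le v(1-2t)^{-1/2}$. The function $\Lambda(t)=\log Ee^{t(G-EG)}$ thus satisfies

$$\Lambda''(t)=Var_tG\le2v(1-2t)^{-3/2}.$$

Two integrations give $\Lambda(t)\le v(1-\sqrt{1-2t})^2$. Markov's inequality, with $\sqrt{1-2t}=2v/(2v+r)$, yields the bound $\exp(-r^2/(4v+2r))$. □

We come to the inequality for densities.

**Lemma 3.3.** For every nonempty $W\subseteq\{1,\dots,n\}$ and almost every value $x$ of $X_W$,

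$$p_W(x)\max\{P(X_W\le x),\,P(X_W\ge x)\}\le e^{|W|}\prod_{i\in W}p_i(x_i).$$

**Proof.** By reflection it suffices to treat $P(X_W\le x)$, which we may suppose positive. Almost every $x$ has $p_S(x_S)>0$ for all $S\subseteq W$. Put

$$O_S=\{X_S\le x_S\},\qquad A_k=\{X_k>x_k\},\qquad Q(S)=\frac{p_S(x_S)P(O_S)}{\prod_{i\in S}p_i(x_i)}.$$

Then $Q(\emptyset)=1$. For $k\in W\setminus S$, integrate (2.1) with $b=x_k$ over $y\le x_S$ and $a\le x_k$. This gives

$$P(O_{S\cup k})\,p_{S\cup k}(x_{S\cup k})\le p_k(x_k)\,P(O_S\mid X_k=x_k)\,p_S(x_S),$$

which is also true for $S=\emptyset$. Equivalently,

$$Q(S\cup k)\le Q(S)\,\frac{P(O_S\mid X_k=x_k)}{P(O_S)}.\tag{3.3}$$

We add the elements of $W$ one at a time, beginning with those for which $A_k$ is null. During these steps $P(O_S)=1$, so the factor in (3.3) is at most one.

For any other $k$, condition (2.2) gives $P(O_S\mid X_k=x_k)\le P(O_S\mid A_k)$. The factor in (3.3) is then at most

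$$\frac{P(O_S\mid A_k)}{P(O_S)}=\frac{P(A_k\mid O_S)}{P(A_k)}.$$

Since $O_S=\bigcap_{i\in S}A_i^c$, adding these elements in the order supplied by Lemma 2.5 gives $Q(W)\le e^{|W|}$. □

**Lemma 3.4.** Let $T$ be finite and let $g_{i,t}$ be nonnegative simple functions. Then

$$E\max_t\sum_ig_{i,t}(X_i)\le4eL\;E\max_t\sum_ig_{i,t}(X_i^*).$$

**Proof.** For each $i$, partition $\mathbb R$ into finitely many cells $c$ on which all the $g_{i,t}$ are constant. Put $\nu_i(c)=P(X_i\in c)$ and discard the null cells.

Let $Y$ be an independent copy of $X$, and put

$$I^+=\{i:X_i\ge Y_i\},\qquad I^-=\{i:X_i\le Y_i\}.$$

These two sets cover $\{1,\dots,n\}$. Let $I$ be either of them. Integrating Lemma 3.3 over a product of cells gives

$$P(W\subseteq I,\ X_i\in c_i\text{ for all }i\in W)\le\prod_{i\in W}e\,\nu_i(c_i).\tag{3.4}$$

Choose $q>0$ smaller than every $\nu_i(c)$. Let $\Omega$ consist of $k_{ic}=\lfloor\nu_i(c)/q\rfloor$ copies of each pair $(i,c)$, so that

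$$\nu_i(c)/2\le qk_{ic}\le\nu_i(c).$$

Call the points with index $i$ the $i$-th row. For $D\subseteq\Omega$ put

$$Z(D)=\max_t\sum_i\max\{g_{i,t}(c):D\text{ contains a copy of }(i,c)\},$$

where an empty maximum is zero. This has the form required in Lemma 2.3: use one weight system for each $t$ and each choice of one point per row. We may assume that $M=EZ(\Omega_q)>0$, since otherwise all the functions vanish almost surely.

We first show that

$$M\le E\max_t\sum_ig_{i,t}(X_i^*).\tag{3.5}$$

Fix all rows except the $i$-th. Let $z_0$ be the value of $Z$ when that row is empty, and let $z(c)\ge z_0$ be its value when the row holds one copy of $(i,c)$. In general $Z$ is the largest of $z_0$ and the values $z(c)$ present in the row. For $s\ge z_0$, the probability that the $i$-th row of $\Omega_q$ makes $Z>s$ is at most

$$\sum_{c:\,z(c)>s}qk_{ic}\le\sum_{c:\,z(c)>s}\nu_i(c).$$

Replacing this row by one copy of the cell of $X_i^*$ therefore does not decrease $EZ$. Doing so row by row proves (3.5).

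Next, retain each $i\in I$ independently with probability $1/(2e)$. For each retained $i$, put into $D$ a uniformly chosen copy of $(i,c)$, where $c$ is the cell of $X_i$. If $V$ has at most one point per row, (3.4) gives

$$P(V\subseteq D)\le\prod_{(i,c)\in V}\frac{e\,\nu_i(c)}{2e\,k_{ic}}\le q^{|V|}.$$

For any other $V$ the probability is zero. Jensen's inequality and Lemma 2.4 now give

$$\frac1{2e}E\max_t\sum_{i\in I}g_{i,t}(X_i)\le EZ(D)\le LM.$$

Add the bounds for $I^+$ and $I^-$, and use (3.5). □

## 4. Main results

We compare expected maxima first and general convex functions afterwards.

**Lemma 4.1.** Let $X$ be RR, let $T$ be finite, and let $g_{i,t}$ be simple real functions with $Eg_{i,t}(X_i)=0$. Then, with a universal constant $C_0$,

$$E\max_t\sum_ig_{i,t}(X_i)\le C_0\,E\max_t\sum_i\sigma_ig_{i,t}(X_i^*).$$

**Proof.** Fix $t_0\in T$. Subtracting $g_{i,t_0}$ from every $g_{i,t}$ changes neither side, so assume $g_{i,t_0}=0$. By symmetry, the quantity $\Sigma$ of Lemma 2.1 is then at most $2E\max_t\sum_i\sigma_ig_{i,t}(X_i^*)$.

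Write $g_{i,t}=u_{i,t}+w_{i,t}$ as in that lemma. Lemma 3.2, applied to $\pm(u_{i,s}-u_{i,t})$, verifies the hypothesis of Lemma 2.2 for

$$Z_t=\sum_i\big(u_{i,t}(X_i)-Eu_{i,t}(X_i)\big).$$

Thus $E\max_tZ_t\le L^2\Sigma$. By Lemma 3.4,

$$\begin{aligned}E\max_t\sum_i\big(w_{i,t}(X_i)-Ew_{i,t}(X_i)\big)&\le E\max_t\sum_i|w_{i,t}(X_i)|+\max_t\sum_iE|w_{i,t}(X_i^*)|\\&\le(4eL+1)L\Sigma.\end{aligned}$$

Adding the two bounds completes the proof. □

**Theorem 4.1.** There is a universal constant $C$ with the following property. Let $X$ be RR and let $B$ be a separable Banach space. Let $g_i:\mathbb R\to B$ be Borel functions with $E\|g_i(X_i)\|<\infty$ and $Eg_i(X_i)=0$. Then, for every even, continuous and convex $\Phi:B\to[0,\infty)$,

$$E\,\Phi\Big(\sum_{i=1}^ng_i(X_i)\Big)\le E\,\Phi\Big(C\sum_{i=1}^ng_i(X_i^*)\Big).\tag{4.1}$$

**Proof.** Suppose first that the $g_i$ are simple, so that we may take $B$ finite dimensional. We use a version of Liu's tensorization argument [20], which van Handel [24] applied to subgaussian vectors. Put

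$$\zeta=\sum_ig_i(X_i),\qquad\zeta'=C_0\sum_i\sigma_ig_i(X_i^*).$$

For each of the finitely many values $z$ of $\zeta$, choose a linear form $\ell_z$ and a number $\beta_z$ such that $\ell_z-\beta_z\le\Phi$, with equality at $z$. Put $\beta=E\beta_\zeta$ and fix $\eta>0$. Let $T$ be the nonempty set of sequences $(z_1,\dots,z_m)$ of such values with $\sum_l\beta_{z_l}\le m(\beta+\eta)$.

The vector formed by $m$ independent copies of $X$ is RR. For independent copies $\zeta_l$ and $\zeta_l'$, Lemma 4.1 therefore gives

$$\frac1mE\max_T\sum_l\ell_{z_l}(\zeta_l)\le\frac1mE\max_T\sum_l\ell_{z_l}(\zeta_l')\le E\Phi(\zeta')+\beta+\eta.$$

As $m\to\infty$, the sequence $(\zeta_1,\dots,\zeta_m)$ belongs to $T$ with probability tending to one. All terms are bounded, so the lower limit of the left side is at least $E\ell_\zeta(\zeta)=E\Phi(\zeta)+\beta$. Letting $\eta\to0$, we get $E\Phi(\zeta)\le E\Phi(\zeta')$.

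Given the signs, write $\zeta'=C_0(S_+-S_-)$, where $S_\pm$ is the sum of the $g_i(X_i^*)$ with $\sigma_i=\pm1$. Since $\Phi$ is even and convex,

$$\Phi(\zeta')\le\tfrac12\Phi(2C_0S_+)+\tfrac12\Phi(2C_0S_-).$$

The sums $S_+$ and $S_-$ are independent and centered. By Jensen's inequality, $E\Phi(2C_0S_\pm)\le E\Phi(2C_0(S_++S_-))$. This proves (4.1) with $C=2C_0$.

For general $g_i$, take an increasing sequence of finite partitions of $\mathbb R$ into intervals that generates the Borel sets. Replace $g_i(X_i)$ by its conditional expectation given the interval containing $X_i$. By independence and Jensen's inequality, this does not increase the right side of (4.1). The conditional expectations converge almost surely to $g_i(X_i)$, and Fatou's lemma applies to the left side. □

We now return to the estimator.

**Theorem 4.2.** Suppose **A1** holds.

(a) Let $1\le r<\infty$ and $K\in L^r$, or let $r=\infty$ and $K$ be bounded and right continuous. Then, for every nondecreasing convex $\varphi\ge0$,

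$$E\varphi\big(\|\hat f_n-E\hat f_n\|_r\big)\le E\varphi\big(C\|\hat f_n^*-E\hat f_n\|_r\big).\tag{4.2}$$

(b) If $f\le M_0$ and $K$ is bounded, then for all $n$, $h$, $x$ and $\varepsilon>0$,

$$P\big(|\hat f_n(x)-E\hat f_n(x)|\ge\varepsilon\big)\le2\exp\Big(-\frac{nh\,\varepsilon^2}{4(M_0\|K\|_2^2+\|K\|_\infty\varepsilon)}\Big).$$

**Proof.** For $r<\infty$, the map $a\mapsto K((\cdot-a)/h)$ is bounded and continuous into $L^r$. Compose it with $\psi_j$, center it, and apply Theorem 4.1 to $V$. For $r=\infty$, right continuity reduces the supremum to rational points. Apply the theorem to finitely many of them and use monotone convergence.

Part (b) is Lemma 3.2 with $b=\|K\|_\infty$, $v\le nhM_0\|K\|_2^2$ and deviation $nh\varepsilon$. □

**Theorem 4.3.** Suppose **A1** and **A2** hold, $h\le1/2$ and $nh\ge\log(1/h)$. There is $c>0$, depending only on $K$ and $M_0$, such that for all $\varepsilon\ge c^{-1}\sqrt{\log(1/h)/(nh)}$,

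$$P\Big(\sup_{x\in\mathbb R}|\hat f_n(x)-E\hat f_n(x)|>\varepsilon\Big)\le\exp\big(-c\,nh\min\{\varepsilon,\varepsilon^2\}\big).$$

In particular, if these assumptions hold for all $n$ with the same $K$ and $M_0$, and $nh_n/\log n\to\infty$, then the supremum is almost surely $O(\sqrt{\log n/(nh_n)})$.

**Proof.** Put $Z^*=nh\|\hat f_n^*-E\hat f_n\|_\infty$ and $b=\|K\|_\infty$. The moment bound of Giné and Guillou [12] for independent samples gives

$$EZ^*\le c_1\sqrt{nh\log(1/h)}\le c_1nh,$$

where $c_1$ depends only on $K$ and $M_0$. Bousquet's inequality [5] gives, for $0\le\lambda\le1/b$,

$$\log Ee^{\lambda(Z^*-EZ^*)}\le\lambda^2\big(nhM_0\|K\|_2^2+2bEZ^*\big)\le c_2nh\lambda^2.$$

Suppose $\varepsilon\ge2Cc_1\sqrt{\log(1/h)/(nh)}$, so that $EZ^*\le nh\varepsilon/(2C)$. By (4.2) with $\varphi(s)=e^{\lambda nhs/C}$, the probability in question is at most

$$\exp\big(-nh(\lambda\varepsilon/(2C)-c_2\lambda^2)\big).$$

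Choose $\lambda=\min\{\varepsilon/(4Cc_2),1/b\}$. For the last assertion, take $\varepsilon$ to be a large multiple of $\sqrt{\log n/(nh_n)}$ and use the Borel–Cantelli lemma. □

**Theorem 4.4.** Let $f$ and $K$ be arbitrary probability densities, and suppose **A1** holds for all $n$. If $h_n\to0$ and $nh_n\to\infty$, then for every $\varepsilon>0$ and all large $n$,

$$P\Big(\int|\hat f_n-f|>\varepsilon\Big)\le\exp\Big(-\frac{n\varepsilon^2}{8C^2}\Big).$$

**Proof.** Put $J^*=\|\hat f_n^*-E\hat f_n\|_1$. Changing one observation changes $J^*$ by at most $2/n$. The bounded differences inequality (see Devroye [9]) gives $Ee^{\lambda(J^*-EJ^*)}\le e^{\lambda^2/(2n)}$. With $\lambda=n\eta$, inequality (4.2) yields

$$P\big(\|\hat f_n-E\hat f_n\|_1>C(EJ^*+\eta)\big)\le e^{-n\eta^2/2}.$$

Both $EJ^*$ and $\|E\hat f_n-f\|_1$ tend to zero (Devroye [8]). Take $\eta=\varepsilon/(2C)$. □

## 5. Some examples

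We give three families of distributions to which the comparison applies. We then show that the weaker classical hypotheses do not suffice.

**Example 5.1.** Let $V$ be a nonsingular Gaussian vector with nonpositive correlations. A positive definite matrix with nonpositive off-diagonal entries has an entrywise nonnegative inverse. Applied to each principal submatrix of the covariance, this gives (2.1). Increasing $V_k$ decreases the conditional means of the other coordinates and leaves their conditional covariance unchanged. This gives (2.2).

In particular, let $\rho_k\le0$ and $\sum_{k\ge1}|\rho_k|\le1/2$. The function $1+2\sum_k\rho_k\cos k\theta$ is positive almost everywhere, so it defines a stationary Gaussian sequence whose finite sections are RR. A nondecreasing transformation gives a stationary NA sequence that satisfies **A1** with any prescribed density.

The two structures considered in [16] are $\rho_k=\rho_0\rho^k$ and $\rho_k=a_0k^{-a}$. For these Gaussian sequences, every $0<\rho<1$ and every $a>1$ is allowed, provided the negative constants $\rho_0$ and $a_0$ are small enough in absolute value. The polynomial example in [16] requires $a>3$, and its conditions force $h_n\log n\to\infty$. Theorem 4.3 allows every bandwidth $h_n\to0$ with $nh_n/\log n\to\infty$.

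**Example 5.2.** Let $\xi_0,\dots,\xi_n$ be independent with log-concave densities $a_i$, and let $s$ be interior to the support of their sum. Let $X$ have the law of $(\xi_1,\dots,\xi_n)$ given $\sum_{i=0}^n\xi_i=s$. Then $p_S(x)$ is proportional to

$$b_S\Big(s-\sum_{i\in S}x_i\Big)\prod_{i\in S}a_i(x_i),$$

where $b_S$ is a convolution of log-concave densities and hence is log-concave. The inequality $b_S(u)b_S(u-\alpha-\beta)\le b_S(u-\alpha)b_S(u-\beta)$, for $\alpha,\beta\ge0$, gives (2.1). Efron's monotonicity theorem [10] gives (2.2). Uniform spacings and Dirichlet vectors with parameters at least one are special cases.

**Example 5.3.** Block, Savits and Shaked [4] call a law $\mu$ on $\mathbb R^n$ *RR$_2$ in pairs* if

$$\mu(I,J,\dots)\,\mu(I',J',\dots)\le\mu(I,J',\dots)\,\mu(I',J,\dots).$$

Here $I<I'$ and $J<J'$ are intervals in any two coordinates, and the other coordinates lie in arbitrary fixed intervals. No joint density is required. We show that (4.1) holds for these laws too.

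The last paragraph of the proof of Theorem 4.1 reduces the claim to vectors discretized by intervals, which are again RR$_2$ in pairs. It thus suffices to show that a finitely valued vector of this kind is RR.

Fix $k$, $S$ and $a<b$. For a box $I\subseteq\mathbb R^S$, put

$$\phi(I)=P\big(X_k=b\mid X_k\in\{a,b\},\ X_S\in I\big).$$

By hypothesis, $\phi$ does not decrease when one side of the box is extended downwards or has an upper piece removed, as long as $\phi$ remains defined.

If the left side of (2.1) is positive, pass by such moves from $\{x\}$ to $\prod_j[y_j,x_j]$ and then to $\{y\}$. This gives $\phi(\{x\})\le\phi(\{y\})$, which is (2.1). Passing from $\mathbb R^S$ to $\{z:z\le x\}$ gives the first inequality in (2.2); if $\phi$ is undefined on that box, both sides vanish. The second inequality follows by reflection.

**Theorem 5.1.** For every $C>0$ there is a vector that is both NA and NRD, whose coordinates have a common bounded density, and for which (4.1) fails. One can take $B=\mathbb R$ and let every $g_i$ be the centered indicator of one interval.

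**Proof.** Fix $n\ge2C+2$. For small $\eta>0$, let $\xi\in\{-1,1\}^n$ have the law

$$P(\xi=s)=2^{-n}\Big(1-\eta\sum_{i<j}s_is_j\Big).$$

For a nonconstant nondecreasing indicator $G$, the number $c_G=2^{-n}\sum_sG(s)\sum_js_j$ is positive. Let $F$ and $G$ be two such indicators depending on disjoint blocks, and let $S$ be disjoint from the block of $G$. For $x\in\{-1,0,1\}^S$, expansion in $\eta$ gives

$$Cov(F(\xi),G(\xi))=-\eta c_Fc_G+O(\eta^2),$$

$$E\big(G(\xi)\mid\xi_i=x_i\text{ whenever }x_i\ne0\big)=EG(\xi)-\eta c_G\sum_{i\in S}x_i+O(\eta^2).$$

There are finitely many cases. Fix $\eta$ so small that all these covariances are negative and all these conditional expectations are strictly decreasing in each $x_i$.

Let $D$ be a random subset of $\{1,\dots,n\}$, independent of $\xi$, with $P(D=A)=\varepsilon\delta^{|A|}$ for every nonempty $A$. Here $0<\varepsilon\le1$ and $\delta$ is small. Put $X_i=\xi_i1_{\{i\notin D\}}$.

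Given any value of $X_S$, the probability that $D$ has a point outside $S$ is $O(\delta)$, uniformly in $\varepsilon$. Moreover, a nonconstant nondecreasing indicator on $\{-1,0,1\}^{S'}$ remains nonconstant on $\{-1,1\}^{S'}$. Hence, for a sufficiently small fixed $\delta$, the strict inequalities above hold for $X$, whatever the value of $\varepsilon$. Since it suffices to test NA and NRD on indicators, $X$ has both properties.

Add to each $X_i$ an independent variable uniform on $(0,1)$. This preserves both properties and produces a common bounded density. Let $N=|D|$ be the number of the new observations in $(0,1)$, and let $N^*$ be the same count for independent copies. Take $\Phi(z)=(|z|-2C)^+$.

For small $\varepsilon$ we have $EN\le1$, and therefore

$$E\Phi(N-EN)\ge P(N=n)=\varepsilon\delta^n.$$

On the other hand, $\Phi(C(N^*-EN))$ vanishes unless $N^*\ge3$, so its expectation is $O(\varepsilon^3)$. Inequality (4.1) fails once $\varepsilon$ is small enough. □
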